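# Perpetual Voting: Proportionality in Every Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perpetual voting rule decides a sequence of approval elections one at a time. The usual proportionality guarantees count from the first round, and they allow a united half of the electorate to lose a number of consecutive rounds that grows with the number of voters. We ask whether a deterministic rule can be proportional in every window of consecutive rounds, whatever happened before. Suppose that a $\sigma$-fraction of the voters approves a common alternative in each round of a window of length $L$, and let $\ell=\sigma L$. For every $\varepsilon\in(0,1/2]$, we give a polynomial-time rule under which these voters approve on average at least $(1-\varepsilon)\ell-O(\sqrt{\ell\log(1/\varepsilon)})$ of the decisions in the window. The bound depends neither on the number of voters nor on the history. We then show that both error terms are needed. No deterministic rule guarantees $\ell-o(\ell)$, and $\sqrt\ell$ can be replaced by a smaller power of $\ell$ only if its coefficient grows polynomially in $1/\varepsilon$.

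## 1 Introduction

Consider an association that has taken a weekly decision for many years. One day a new issue unites a third of its members. They will judge the voting procedure by the decisions of the next few months. It is little comfort to them that the record since the association was founded is balanced. In a process without an end, coalitions form and dissolve, and each of them should be treated fairly while it exists.

Perpetual voting [12] models such processes. Lackner and Maly [13] study two kinds of fairness in this model. *Bounded dry spells* protect a voter at all times, but a large group is promised no more than a single voter. The *perpetual proportionality degree* grows with the size of a group, but it is measured from the first round. In this paper we study a common strengthening, proportionality in every window of consecutive rounds, and answer two questions.

First, can it be achieved at all? Perpetual PAV, Perpetual Consensus and Perpetual Phragmén fail even its weakest form, and so does every rule with justified representation. We show that a simple rule satisfies this weakest form. Our main result (Theorem 3) is a rule that comes close to full proportionality. Whenever a group agrees throughout a window and its proportional share of the window is $\ell$ rounds, its average satisfaction in that window is at least
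$$(1-\varepsilon)\ell-O\big(\sqrt{\ell\log(1/\varepsilon)}\big).$$
This holds for all groups and windows at once, with an absolute constant. The rule is deterministic, runs in polynomial time and is independent of uncontroversial decisions.

Second, how much must a deterministic rule lose? We show that a factor of $1-\varepsilon$ forces dry spells of order $n\log(1/\varepsilon)$ in large electorates of $n$ voters, which our rule matches (Theorem 9). The exponent $1/2$ is optimal if the coefficient is to remain polylogarithmic in $1/\varepsilon$ (Theorem 10 and Corollary 11). Finally, for groups that agree only occasionally, the error cannot be measured by their rounds of agreement alone (Theorem 12).

### Related work

Lackner and Maly [13] show that Perpetual Phragmén has a perpetual proportionality degree of $(\ell-1)/2$. Bulteau et al. [3] adapt justified representation to perpetual voting. Chandak et al. [5] prove that Perpetual Phragmén satisfies proportional justified representation, and Elkind et al. [8] prove that no online rule satisfies the strong temporal form of extended justified representation. Stronger axioms and asymptotic relaxations appear in [15] and [2]. These guarantees concern the whole sequence or its prefixes, as do those for proportional rankings [16]. Evaluating fairness on time intervals is suggested in [9]. We are not aware of an earlier deterministic rule with a guarantee for all agreeing groups and all windows that is independent of $n$.

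The Nash product lottery gives every agreeing group its share in expectation [1], but independent draws can produce arbitrarily long unlucky streaks. Its optimality condition inspired Lemma 4(a).

Our main rule borrows multiplicative updates [4] and fixed-share mixing [10] from online learning, where guarantees on all intervals are called strongly adaptive [6]. Used directly, these tools lose a logarithm of the number of experts, which here is at least $n$. Removing this dependence is the main difficulty. The cap in our simple rule is taken from the Method of Equal Shares [14]. The proof of Theorem 9 follows the halving argument for cup games [7].

## 2 The Perpetual Voting Framework

Let $N=\{1,\dots,n\}$ be the set of voters. In round $t=1,2,\dots$ there is a finite set $C_t$ of alternatives, and each voter $v$ approves a non-empty set $A_t(v)\subseteq C_t$. We write $N_t(c)$ for the set of voters who approve $c$. A *rule* deterministically selects a winner $w_t\in C_t$, knowing only rounds $1,\dots,t$.

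Let $x_t(v)=1$ if $w_t\in A_t(v)$, in which case $v$ is *satisfied*, and let $x_t(v)=0$ otherwise. The *current dry spell* $r_t(v)$ is the number of consecutive rounds immediately before round $t$ in which $v$ was not satisfied. A rule has *bounded dry spells* if $r_t(v)$ is bounded by a function of $n$.

A rule is *independent of uncontroversial decisions* if the following holds. When a round is inserted in which exactly one alternative is approved by everybody, that alternative wins and no other decision changes.

In examples, a voter *votes privately* if she approves a single alternative that nobody else approves.

### Windows

A *window* $I$ is a finite set of consecutive rounds. A non-empty group $S\subseteq N$ has *share* $\sigma=|S|/n$, and its *quota* in $I$ is $\ell=\sigma|I|$. The group *agrees* in round $t$ if $S\subseteq N_t(c)$ for some $c\in C_t$. Its average satisfaction in $I$ is
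$$\mathit{sat}(S,I)=\frac1{|S|}\sum_{v\in S}\sum_{t\in I}x_t(v).$$

**Definition 1 (Window proportionality degree).** Let $f:\mathbb Q_{>0}\to\mathbb R$. A rule has *window proportionality degree* $f$ if $\mathit{sat}(S,I)\ge f(\ell)$ for every $n$, every sequence of elections, every window $I$ and every group $S$ that agrees in all rounds of $I$.

The perpetual proportionality degree of [13] considers only windows that start in round 1 and groups with identical ballots. The following is a minimal version of Definition 1.

**Definition 2 (Proportional dry spells).** A rule has *proportional dry spells with constant $d$* if $\mathit{sat}(S,I)>0$ whenever $S$ agrees in all rounds of $I$ and has quota at least $d$.

A single voter always agrees with herself, so proportional dry spells imply bounded dry spells.

## 3 Proportional Dry Spells

Approval Voting and Perpetual PAV have unbounded dry spells [13] and therefore fail Definition 2. Bounded dry spells are not sufficient either.

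**Proposition 1.** *Consider Perpetual Consensus, or any rule that always satisfies each voter at least once in the first $n$ rounds. For every even $n$, a group of share $1/2$ can agree throughout a window of length $n/2$ in which none of its members is satisfied.*

*Proof.* In the first $n/2$ rounds everybody votes privately. Let $S$ be a set of $n/2$ voters containing all those satisfied so far. In the next $n/2$ rounds, the members of $S$ approve only $a$ and the others vote privately. A rule that satisfies everybody by round $n$ must give all of these rounds to the voters outside $S$.

Under Perpetual Consensus [12, 13], a voter's weight starts at 1, grows by 1 per round, and drops by $n$ when she wins alone. In round $t\le n$, a previous winner thus has weight $t-n\le0$, while a voter who has not won has weight $t$. So each of the $n$ rounds goes to a new voter, and $a$ never wins. ∎

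The proposition covers Rotating Dictator. It also covers every rule with weak justified representation [5], since that axiom entitles each voter to one of the first $n$ rounds. Perpetual Phragmén is such a rule. To obtain proportional dry spells, we must therefore relax exact justified representation. The following variant of Perpetual Reset [12] shows that a constant factor is enough.

**Capped Reset.** An alternative $c$ is *affordable at cap $h\in\mathbb N$* in round $t$ if
$$\sum_{v\in N_t(c)}\min(r_t(v),h)\ge 2n.$$
The rule selects an alternative that is affordable at the smallest cap. If no alternative is affordable, it selects an arbitrary one.

**Theorem 2.** *Capped Reset has proportional dry spells with constant $4$, and it has window proportionality degree $\frac12\lfloor\ell/9\rfloor$.*

*Proof.* Let $S$ agree throughout a window of length $L$ in which no member is satisfied, and let $h=\lceil2/\sigma\rceil$. After the first $h$ rounds of the window, the common alternative of $S$ is affordable at cap $h$. Hence so is each of the remaining winners.

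When $v$ is satisfied in such a round $t$, mark for her the preceding $\min(r_t(v),h)$ rounds. Marked rounds lie among the first $L-1$ rounds of the window, and no round is marked twice for the same voter. Therefore $2n(L-h)\le(n-|S|)(L-1)$. This gives
$$(1+\sigma)L\le 2h-1+\sigma<4/\sigma+1+\sigma\le(1+\sigma)\cdot4/\sigma,$$
so $\sigma L<4$.

For the second claim, cut a window into pieces of length $\lceil8/\sigma\rceil\le9/\sigma$. In each full piece, the members of $S$ who are never satisfied agree throughout. By the first claim, their share is less than $\sigma/2$. ∎

## 4 Almost Full Proportionality

We now raise the constant factor to almost 1. The idea is that each voter bets against her own satisfaction. In every round she stakes a fraction $\eta$ of an account and receives $p_v$ times her stake. She forfeits the stake if she is satisfied. If she is satisfied at a rate well below $p_v$, her account grows exponentially. Keeping the accounts bounded thus yields a guarantee for every window.

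With a single account, we can bound only the average over all voters. This suffices for large groups. For small groups we add *levels*, where level $j$ protects groups of share about $2^{-j}$. A level pays out only while it is *open*, which keeps each of its accounts bounded. Adaptive *priorities* make sure that it is rarely closed.

**Perpetual Stakes.** Fix an integer $K\ge6$ and let
$$\varepsilon=2^{-K},\qquad H=\{2^{-1},\dots,2^{-K}\},\qquad G=\varepsilon^{-4},\qquad\rho=\varepsilon^{10}.$$
The levels are $j=0,\dots,\lceil\log_2n\rceil$, and $\theta_j=\varepsilon^22^{-j}$. The rule maintains:

- a *base account* $a_{v,\eta}$ for each $v\in N$ and $\eta\in H$, initially 1;
- a *level account* $a_{v,j,\eta}$ for each $v$, $j$ and $\eta$, initially 0;
- a *priority* $m_j$ for each level $j$, initially $2^{-j}$.

If all voters approve a common alternative, such an alternative wins and the round is otherwise ignored, also when computing $r_t(v)$. Every other round $t$ has three steps.

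*Step 1: the winner.* The stakes are $b_v=\sum_\eta\eta\,a_{v,\eta}$ and $b_{v,j}=\sum_\eta\eta\,a_{v,j,\eta}$. For $c\in C_t$ let
$$P(c)=\frac1n\sum_{v\in N_t(c)}b_v,\qquad P_j(c)=\frac1n\sum_{v\in N_t(c)}\sum_{i\le j}b_{v,i},$$
$$\mathit{sc}(c)=P(c)+\sum_jm_j\min(P_j(c),G).$$
The winner $w_t$ maximizes $\mathit{sc}$. Let $W=\mathit{sc}(w_t)>0$.

*Step 2: the odds.* Let $\lambda_i=\sum_{j\ge i}m_j$. Level $i$ is *open* if $G\lambda_i>W$ and *closed* otherwise. Define
$$\alpha_v=b_v+\sum_{i\text{ open}}\lambda_ib_{v,i},$$
and let $p_v$ be $(1-\varepsilon)W/\alpha_v$, rounded down to a multiple of $\varepsilon/n$. The *gain* of level $j$ is
$$\zeta_j=\frac1n\sum_{v\in N}p_v\sum_{i\le j,\ i\text{ open}}b_{v,i}\;-\;\min(P_j(w_t),G)\;+\;\varepsilon G\cdot\mathbf 1[j\text{ closed}].$$

*Step 3: the update.* Set
$$a_{v,\eta}\leftarrow(1-\rho)\big(1+\eta(p_v-x_t(v))\big)a_{v,\eta}+1,\qquad m_j\leftarrow(1-\rho)(1+\zeta_j/G^2)\,m_j+2^{-j}.$$
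Each level account $a_{v,j,\eta}$ undergoes three operations, in this order.

1. *Bet.* It is multiplied by $1+\eta(p_v-x_t(v))$ if $j$ is open, and by $1-\eta x_t(v)$ if $j$ is closed.
2. *Decay.* If it exceeds $2^j$, it loses a $\theta_j$-fraction of the excess.
3. *Deposit.* It grows by 1 if $2^{j-1}<r_{t+1}(v)\le2^j$.

Our main theorem also covers groups that agree only in part or only in some rounds.

**Theorem 3.** *Perpetual Stakes is computable in polynomial time and is independent of uncontroversial decisions. Let $S$ be any group, with share $\sigma$, and let $I$ be any window, with $\ell=\sigma|I|$. Let $\phi_t$ be the largest fraction of $S$ that approves a common alternative in round $t$. Then*
$$\mathit{sat}(S,I)\ \ge\ \sigma\sum_{t\in I}\phi_t^2-17\varepsilon\ell-31\sqrt{K\ell}.$$
*In particular, the rule has window proportionality degree $(1-17\varepsilon)\ell-31\sqrt{\ell\log_2(1/\varepsilon)}$.*

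The form stated in the introduction follows by rescaling $\varepsilon$.

An ignored round adds 1 to the left-hand side and at most $\sigma$ to the right-hand side. We may therefore delete such rounds and assume from now on that there are none. The proof uses four lemmas, which are proved in Appendix A. The first concerns a single round.

**Lemma 4.** *In every round,*

- *(a) $\frac1n\sum_{v\in N_t(c)}\alpha_v\le W$ for all $c\in C_t$;*
- *(b) $p_v\sum_{i\text{ open}}b_{v,i}\le(1-\varepsilon)G$ for all $v$, and $|\zeta_j|\le G$ for all $j$;*
- *(c) $\frac1n\sum_vb_v(p_v-x_t(v))+\sum_jm_j\zeta_j\le0$.*

**Lemma 5.** *At the start of every round $t$,*

- *(a) $a_{v,\eta}\ge1$, $\ \frac1n\sum_va_{v,\eta}\le\varepsilon^{-19}$ and $2^{-j}\le m_j\le\varepsilon^{-11}$;*
- *(b) $0\le a_{v,j,\eta}\le\varepsilon^{-7}2^j$;*
- *(c) $a_{v,j,\eta}\ge2^{j-1}$ if $r_t(v)\ge2^j$.*

The next lemma is the central one. Its bound does not involve the number of levels, for two reasons. Each voter deposits at only one level per round. Moreover, the closed levels form a final segment, so their bonuses $\varepsilon G$ can all be paid out of the slack $\varepsilon W$.

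**Lemma 6.** *If $2^j\ge\varepsilon^{-7}$, then level $j$ is closed in at most $2^{j+1}+\varepsilon^2|I|$ rounds of any window $I$.*

**Lemma 7.** *Let $I'\subseteq I$ be a window, $\eta\in H$, $0\le\theta\le1/2$ and $L\ge0$. Suppose that in each round $t\in I'$ a positive quantity is multiplied by at least $(1-\theta)(1+\eta(e_t-x_t(v)))$, where $0\le e_t\le2\sigma$. If it grows over $I'$ by a factor of at most $\exp(L)$, then*
$$\sum_{t\in I'}x_t(v)\ge\sum_{t\in I'}e_t-6\eta\ell-\frac{L+2\theta|I|}{\eta}.$$

*Proof of Theorem 3.* Let $e_t(v)=\min(p_v,2\sigma)$, with $p_v$ taken from round $t$. We first show that
$$\frac1{|S|}\sum_{v\in S}e_t(v)\ge\sigma\phi_t^2-2\varepsilon\sigma.\tag{1}$$
Let $S'\subseteq S$ be a subgroup of share $\tau=\phi_t\sigma$ that agrees in round $t$. For all $y>0$ we have $\min(y,2\sigma)\ge2\tau-\tau^2/y$. By Lemma 4(a), the average of $\alpha_v/W$ over $S'$ is at most $1/\tau$. Hence $\min(W/\alpha_v,2\sigma)$ averages at least $\tau$ over $S'$, and at least $\sigma\phi_t^2$ over $S$. Since $1/n\le\sigma$, we have $e_t(v)\ge(1-\varepsilon)\min(W/\alpha_v,2\sigma)-\varepsilon\sigma$. This proves (1).

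Next we claim that, for every $\eta\in H$,
$$\mathit{sat}(S,I)\ge\sigma\sum_{t\in I}\phi_t^2-11\varepsilon\ell-6\eta\ell-\frac{19K}{\eta}.\tag{2}$$
Let $j$ be the integer with $2\sigma\le2^{-j}<4\sigma$.

*Case 1: $2^j<\varepsilon^{-7}$.* Then $\sigma>\varepsilon^8$. For each $v\in S$, apply Lemma 7 to $a_{v,\eta}$ on $I$ with $\theta=\rho$. The account starts at 1 or more, so we may take for $L$ the logarithm $L_v$ of its final value. By concavity and Lemma 5(a), the average of $L_v$ over $S$ is at most
$$\ln(\varepsilon^{-19}/\sigma)\le27K\ln2\le19K.$$
Also $2\rho|I|/\eta\le2\varepsilon^9|I|\le2\varepsilon\ell$. Averaging over $S$ and using (1) gives (2).

*Case 2: $2^j\ge\varepsilon^{-7}$.* Since $2^j\le n/2$, level $j$ exists. Fix $v\in S$. Split $I$ into $I_0$ followed by $I_1$, where $I_1$ begins with the first round $t\in I$ such that $r_t(v)\ge2^j$. Either part may be empty.

If $v$ is satisfied $u$ times in $I_0$, then $|I_0|\le(u+1)2^j$. Hence
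$$u\ge2\sigma|I_0|-1\ge\sum_{t\in I_0}e_t(v)-1.$$

On $I_1$, apply Lemma 7 to $a_{v,j,\eta}$ with $\theta=\theta_j$. Take $e_t=e_t(v)$ when $j$ is open and $e_t=0$ when it is closed. By Lemma 5(b) and (c), we may take $L=\ln(2\varepsilon^{-7})\le6K$. Further, $2\theta_j|I|/\eta\le8\varepsilon\ell$. By Lemma 6, the sum of $e_t(v)$ over the closed rounds is at most
$$2\sigma(2^{j+1}+\varepsilon^2|I|)\le2+\varepsilon\ell.$$
Altogether,
$$\sum_{t\in I}x_t(v)\ge\sum_{t\in I}e_t(v)-3-9\varepsilon\ell-6\eta\ell-6K/\eta.$$
Averaging over $S$ and using (1) again gives (2).

It remains to choose $\eta$. Let $\eta^*=\sqrt{K/\ell}$. If $\eta^*>1/2$, then $\ell<2\sqrt{K\ell}$ and the claimed bound is negative. Otherwise take the smallest $\eta\in H$ with $\eta\ge\eta^*$. Then $\eta\le2\eta^*+\varepsilon$, so
$$6\eta\ell+19K/\eta\le6\varepsilon\ell+31\sqrt{K\ell},$$
and the bound follows from (2).

Independence of uncontroversial decisions holds by construction. Each round takes polynomially many arithmetic operations. Because $p_v$ is rounded, after $t$ rounds the accounts and gains have a common denominator of $O(t\log(n/\varepsilon))$ bits, and the priorities have one of $O(t^2\log(n/\varepsilon))$ bits. Lemma 5 bounds their magnitudes. ∎

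The proof needs only one non-empty ballot per round. It therefore also applies to rankings, where it shows that every page of a ranked list is close to proportional.

**Corollary 8.** *Let $f$ be the degree in Theorem 3. For every approval profile, one can compute in polynomial time a ranking with the following property. Let $I$ be any interval of positions, and let the members of $S$ jointly approve at least $r$ candidates that are not ranked above $I$. Then they approve on average at least $\min(r,f(\sigma|I|))$ of the candidates in $I$.*

*Proof.* Run Perpetual Stakes with $C_t$ the set of unranked candidates, and put candidates without any approval last. Either all $r$ candidates are ranked within $I$, or $S$ agrees in every round of $I$. ∎

Table 1 summarizes the results so far.

| Rule | Bounded dry spells | Proportional dry spells | Window proportionality degree |
|---|---|---|---|
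| Approval Voting, Per. PAV | ✗ | ✗ | – |
| Per. Consensus, Per. Phragmén, Rotating Dictator | ✓ | ✗ | – |
| Capped Reset | ✓ | ✓ | $\frac12\lfloor\ell/9\rfloor$ |
| Perpetual Stakes | ✓ | ✓ | $(1-17\varepsilon)\ell-31\sqrt{K\ell}$ |

*Table 1: Window guarantees. The first column for the earlier rules is from [12, 13].*

## 5 The Limits of Window Proportionality

The results of this section hold for all deterministic rules, regardless of their running time.

### The Linear Term

**Theorem 9.** *Let $\varepsilon=2^{-K}$ for an integer $K\ge1$. Suppose that a rule has window proportionality degree $f$, where $f(\ell)\ge(1-\varepsilon)\ell$ for all sufficiently large $\ell$. Then, for every sufficiently large multiple $n$ of $2^{K+1}$, a dry spell of length $Kn/4$ can occur. Consequently $f(\ell)\le0$ for all $\ell\le K/4$, and no rule has window proportionality degree $\ell-o(\ell)$.*

*Proof.* We use phases $i=0,\dots,K$. At the start of phase $i$, exactly $2^{-i}n$ voters have never been satisfied. They vote privately throughout the phase. The other voters form a group $S_i$ and approve only $a$. The phase ends as soon as half of the private voters have been satisfied. If some phase never ends, we are done.

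Let phase $i\ge1$ have length $T$. Then $T\ge2^{-i-1}n$, so the quota of $S_i$ is large when $n$ is large. At least $2^{-i-1}n$ rounds of the phase go to private voters. Hence
$$T-2^{-i-1}n\ge(1-\varepsilon)(1-2^{-i})T\ge(1-2^{1-i})T,$$
which gives $T\ge n/4$. Some voter is not satisfied in any phase, so she has a dry spell of length at least $Kn/4$.

Given a rational $\ell\le K/4$, choose $n$ such that $\ell n$ is an integer. In the first $\ell n$ rounds this voter has quota $\ell$ and satisfaction 0, so $f(\ell)\le0$. A degree of $\ell-o(\ell)$ would meet the hypothesis for every $K$ and would thus never be positive. ∎

The guarantee of Perpetual Stakes is positive for $\ell\ge1800K$. So the best dry spell constant compatible with a factor of $1-\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

### The Square Root

The previous proof sets single voters against very large groups. The second obstacle arises even if all groups have the same size.

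**Theorem 10.** *Let $f$ be a window proportionality degree of some rule. For every integer $k\ge2$ there is an $\ell$ with $2^{k-1}\le\ell\le2^{2k-1}$ such that*
$$f(\ell)<\ell-\frac{\sqrt\ell}{60\,k^{3/2}}.$$
*This remains true if the guarantee is required only for groups of share $1/2$.*

The proof is in Appendix B and uses very many voters and alternatives. Many groups agree from the first round on. After each round, those that continue to agree lean slightly further towards the voters who lost. The rule would like to compensate these voters. However, new groups keep forming among the voters who won, and their own windows prevent the compensation.

**Corollary 11.** *Fix $0\le\gamma<1/2$. If a rule has window proportionality degree $(1-\varepsilon)\ell-D\ell^\gamma$, then $D\ge(1/\varepsilon)^{1/2-\gamma-o(1)}$ as $\varepsilon\to0$.*

*Proof.* Take the largest $k$ with $120k^{3/2}2^k\le1/\varepsilon$, and take $\ell$ from Theorem 10. Since $\sqrt\ell\le2^k$, we have $\varepsilon\ell\le\sqrt\ell/(120k^{3/2})$. Thus $D>\ell^{1/2-\gamma}/(120k^{3/2})$, where $\ell\ge2^{k-1}=(1/\varepsilon)^{1-o(1)}$. ∎

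### Occasional Agreement

In Theorem 3, the error depends on the length of the window even if the group agrees in only a few of its rounds. The strong forms of justified representation count only the rounds of agreement, and Perpetual Phragmén meets the proportional one on prefixes [5]. For windows, no guarantee of this kind is possible.

**Theorem 12.** *For every rule with proportional dry spells there is a $\sigma>0$ with the following property. For every $r$, there are a sequence of elections, a group of share at least $\sigma$ and a window such that the group agrees in at least $r$ rounds of the window and none of its members is satisfied in it.*

*Proof.* Let $d$ be the constant of the rule, $D=\lceil2d\rceil$ and $\sigma=1/(4D)$. Suppose that the claim fails for some $r$. We construct $T$ rounds with $n=4DT$ voters.

Half of the voters always approve only $a$. The other half is split into groups $S_0,\dots,S_{D-1}$ of size $2T$. A round has *type $i$* if the current dry spell of the first half is $i$. By the choice of $D$, only the types $0,\dots,D-1$ occur. In a round of type $i$, the members of $S_i$ approve only $b$, and the rest of the second half votes privately.

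Let $S_i'$ consist of the members of $S_i$ whose private alternative never wins. Its share is at least $\sigma$, and it agrees in all rounds of type $i$. Its members are satisfied only if $b$ wins a round of type $i$, and then the next round has type $i+1$.

Let $T_i$ count the rounds of type $i$ among $1,\dots,T+1$, so that $T_D=0$. The group $S_i'$ is satisfied at most $T_{i+1}$ times. The other rounds among $1,\dots,T$ form at most $T_{i+1}+1$ windows, each containing at most $r-1$ rounds of type $i$. Hence
$$T_i\le T_{i+1}+(T_{i+1}+1)(r-1)+1=r(T_{i+1}+1).$$
This bounds $T+1=\sum_iT_i$ in terms of $r$ and $D$, which is a contradiction for large $T$. ∎

## 6 Discussion

Our first question was whether a deterministic rule can be proportional in every window. The answer is positive up to the factor $1-\varepsilon$ and a square-root term. A coalition that forms at any time obtains almost its share once it has lasted long enough. The time needed depends on its share and on $\varepsilon$, but not on the size of the electorate. By Proposition 1, every such rule gives up exact justified representation on prefixes.

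Our second question concerned the necessary loss. We determined the order of the dry spells that a factor of $1-\varepsilon$ requires, and the exponent of the additive term. Logarithmic factors in that term remain open. There is also a polynomial gap for guarantees of the form $(1-\varepsilon)\ell-D$. Theorem 3 gives $D=O(\varepsilon^{-1}\log(1/\varepsilon))$, whereas Corollary 11 gives $D\ge\varepsilon^{-1/2+o(1)}$.

Perpetual Stakes has large constants and is much harder to explain than Capped Reset. It would be valuable to know whether a weighted approval method in the sense of [13] can achieve the same guarantee. We also do not know the best constant in Theorem 2, or how proportional all windows can be when the whole sequence is known in advance.

## A Proof Details from Section 4

We use the inequalities $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$ and $\ln(1-\theta)\ge-2\theta$ for $0\le\theta\le1/2$.

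The proof of Lemma 4 needs only that base accounts and priorities are positive and level accounts are non-negative. This holds initially, and the update preserves it because $\eta\le1/2$ and $|\zeta_j|\le G$.

*Proof of Lemma 4.* The $\lambda_i$ decrease with $i$, so the open levels are $0,\dots,k$ for some $k\ge-1$.

(a) If $k=-1$, the left-hand side is $P(c)\le W$. Otherwise, since $P_j(c)$ is non-decreasing in $j$,
$$\lambda_k\min(P_k(c),G)\le\mathit{sc}(c)\le W<G\lambda_k.$$
So $P_k(c)<G$, and $\min(P_j(c),G)\ge P_{\min(j,k)}(c)$ for all $j$. It follows that
$$W\ge P(c)+\sum_jm_jP_{\min(j,k)}(c)=\frac1n\sum_{v\in N_t(c)}\alpha_v.$$

(b) Open levels have $\lambda_i>W/G$, so $\sum_{i\text{ open}}b_{v,i}\le G\alpha_v/W$. Now use $p_v\alpha_v\le(1-\varepsilon)W$. The bound on $\zeta_j$ then follows from its definition.

(c) Exchanging the sums over $i$ and $j$ shows that the left-hand side equals
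$$\frac1n\sum_vp_v\alpha_v-W+\varepsilon G\sum_{j>k}m_j.$$
The first term is at most $(1-\varepsilon)W$. The last term is 0 if all levels are open, and otherwise it equals $\varepsilon G\lambda_{k+1}\le\varepsilon W$. ∎

*Proof of Lemma 5.* (a) The lower bounds are immediate from the update. Let
$$\Phi=\frac1n\sum_{v,\eta}a_{v,\eta}+G^2\sum_jm_j.$$
Initially $\Phi\le K+2G^2\le3G^2$. By Lemma 4(c), one round turns $\Phi$ into at most $(1-\rho)\Phi+3G^2$. Hence $\Phi\le3G^2/\rho=3\varepsilon^{-18}$ at all times, which gives both upper bounds.

(b) By Lemma 4(b), the bet adds at most $G$ to a level account. The decay turns a value $y$ into at most $(1-\theta_j)y+\varepsilon^2$. So one round turns $a$ into at most $(1-\theta_j)a+G+2$. Therefore $a\le(G+2)/\theta_j\le\varepsilon^{-7}2^j$ at all times.

(c) During a dry spell the bet does not decrease the account, and the decay turns $y$ into at least $\min(y,2^j)$. By the time the dry spell has length $2^j$, the account has received at least $2^{j-1}$ deposits. ∎

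*Proof of Lemma 6.* Write $\zeta(t)$ for the gain of level $j$ in round $t$, and let $\theta=\theta_j$. We have $|\zeta(t)|\le G$ and $2\rho\le G^{-2}$. So in round $t$, the value $\ln m_j$ changes by at least
$$-2\rho+\frac{\zeta(t)}{G^2}-\frac1{G^2}\ge\frac{\zeta(t)-2}{G^2}.$$
By Lemma 5(a), every window $I'$ therefore satisfies
$$\sum_{t\in I'}(\zeta(t)-2)\le R,\qquad\text{where }R=G^2\ln(2^j\varepsilon^{-11}).\tag{3}$$

Let $Z_t$ be the value of $\frac1n\sum_v\sum_{i\le j}\sum_\eta a_{v,i,\eta}$ at the start of round $t$, and let $\tilde Z_t\ge0$ be its value after the bets of that round. By the definition of the gain,
$$\tilde Z_t\le Z_t+\zeta(t)-\varepsilon G\cdot\mathbf 1[j\text{ closed in round }t].\tag{4}$$

In the decay, an account of level $i\le j$ with value $y$ loses at least $\theta(y-2^i)$. So the decay removes at least $\theta\tilde Z_t-2\varepsilon^2K$. Each voter deposits at no more than one level, so the deposits add at most $K$. Thus
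$$Z_{t+1}\le(1-\theta)\tilde Z_t+2K.\tag{5}$$

Starting from $Z_1=0$, inequalities (4) and (5) give
$$Z_{t+1}\le\sum_{s\le t}(1-\theta)^{t+1-s}(\zeta(s)-2)+\frac{2K+2}{\theta}.$$
The coefficients $(1-\theta)^{t+1-s}$ increase with $s$ and are at most 1. The sum is therefore a non-negative combination, of total weight at most 1, of sums of the form (3). Since $2K+2\le1/\varepsilon$, we obtain $Z_t\le R+\varepsilon^{-3}2^j$ for all $t$.

Let level $j$ be closed in $X$ rounds of $I$. By (5), $Z_{t+1}\le\tilde Z_t+2K$. Summing (4) over $I$ and using (3) gives
$$\varepsilon GX\le(R+\varepsilon^{-3}2^j)+R+(2K+2)|I|.$$
As $\varepsilon G=\varepsilon^{-3}$, this yields $X\le2\varepsilon^3R+2^j+\varepsilon^2|I|$. Finally, $j\ge7K\ge42$ implies
$$2\varepsilon^3R=2\cdot2^{5K}(j+11K)\ln2\le4j\,2^{5j/7}\le2^j.\qquad∎$$

*Proof of Lemma 7.* Let $u=\sum_{t\in I'}x_t(v)$ and $E=\sum_{t\in I'}e_t\le2\ell$. Since $e_t\le2$, we have $(e_t-x_t(v))^2\le2e_t+x_t(v)$. Taking logarithms gives
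$$L\ge-2\theta|I|+\eta(1-2\eta)E-\eta(1+\eta)u.$$
As $(1-2\eta)/(1+\eta)\ge1-3\eta$, it follows that $u\ge(1-3\eta)E-(L+2\theta|I|)/\eta$. Now use $E\le2\ell$. ∎

## B Proof Details from Section 5

*Proof of Theorem 10.* Let $m=2^k$, $T=m^2$ and $\delta=1/(40k^{3/2})$. A *block* is a window $\{iM+1,\dots,(i+1)M\}\subseteq\{1,\dots,T\}$, where $i$ is an integer and $M\ge m$ is a power of two. There are fewer than $2^{k+1}$ blocks. Let
$$\Lambda_M=\lceil4\sqrt{kM}\rceil\le5\sqrt{kM},\qquad\beta=\frac1{2\Lambda_T}\in\Big[\frac1{10m\sqrt k},\frac1{8m\sqrt k}\Big].$$

*Notation.* We regard functions on $N$ as random variables for a uniformly chosen voter, and write $\langle y,z\rangle=\mathbb E[yz]$. A group is encoded by the function $y:N\to\{\pm1\}$ that equals 1 on its members. An alternative is encoded in the same way by its supporters. All groups and alternatives below have mean zero, that is, share $1/2$. If $z_t$ is the winner of round $t$, then the group $y$ has average satisfaction $\frac12|I|+\frac12\sum_{t\in I}\langle y,z_t\rangle$ in $I$.

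Suppose that the theorem fails for $k$. If $y$ is offered as an alternative in every round of a block $B$, then the group $y$ agrees throughout $B$ and has quota $|B|/2$. Since $\sqrt2/60<1/40$, we get
$$\sum_{t\in B}\langle y,z_t\rangle\ge-\delta\sqrt{|B|}.\tag{6}$$

*The elections.* The rule is deterministic, so we may construct the rounds adaptively. Let $\mathcal P_t$ be the partition of $N$ according to the values of $z_1,\dots,z_t$.

In round $t$, certain *patterns* are active. These are $\mathcal P_{t-1}$-measurable functions $g:N\to[-\frac12,\frac12]$ of mean zero. The alternatives of round $t$ are all $y:N\to\{\pm1\}$ for which $\mathbb E[y\mid\mathcal P_{t-1}]$ is an active pattern. Let $g_t=\mathbb E[z_t\mid\mathcal P_{t-1}]$ be the pattern of the winner.

Define $d_t=z_t-g_t$ on the voters who are not *frozen* before round $t$, and $d_t=0$ on the others. A voter becomes frozen for good after round $t$ if, for some block $B\ni t$,
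$$\Big|\sum_{s\in B,\ s\le t}d_s(v)\Big|>3\sqrt{k|B|}.$$
The $d_t$ are martingale differences with respect to $(\mathcal P_t)$, and $|d_t|\le3/2$. Because of the freezing, all partial sums over a block $B$ have absolute value at most $\Lambda_{|B|}$. Hence the following are valid patterns.

- The *long pattern* of round $t$ is $h_{t-1}$, where $h_t=-\beta\sum_{s\le t}d_s$.
- Consider a block of length $2M\ge2m$, with first half $B$ and second half $B'$. The *short pattern* $\frac1{2\Lambda_M}\sum_{s\in B}d_s$ is active throughout $B'$.

We still have to choose $n$. Index the cells of $\mathcal P_t$ by sign vectors. Their relative sizes, and the values of the patterns on them, are rational numbers determined by which patterns have won. There are finitely many possibilities. So we can choose $n$ such that, in all of them, $|Q|(1+g)/2$ is an integer for every cell $Q$ of every $\mathcal P_t$ with $t\le T$ and every pattern $g$ defined by then, including $h_T$. All sign functions used in this proof then exist. Since $g>-1$, every voter approves some alternative in every round.

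*Few voters are frozen.* We use the maximal Azuma–Hoeffding inequality [11]. Consider a martingale that starts at 0 and has $M$ steps, each of which conditionally lies in an interval of length 2. It reaches absolute value $a$ with probability at most $2\exp(-a^2/(2M))$.

By a union bound over the blocks, the fraction of frozen voters is at most $2^{k+2}\exp(-9k/2)<1/3$. Therefore
$$\langle d_t,z_t\rangle=\langle d_t,d_t\rangle=\mathbb E\big[\mathbf 1_{\text{not frozen}}\,(1-g_t^2)\big]\in[\tfrac12,1].\tag{7}$$

*Short patterns.* Let $g$ be the short pattern of the halves $B$ and $B'$ of length $M$. Choose a group $y$ with $\mathbb E[y\mid\mathcal P_T]=g$. For $t\in B'$ we have $\mathbb E[y\mid\mathcal P_{t-1}]=g$, so $y$ is offered throughout $B'$. Moreover, $\langle y,z_t\rangle=\langle g,z_t\rangle=\langle g,g_t\rangle$ for $t\in B'$. By (6),
$$\sum_{s\in B}\sum_{t\in B'}\langle d_s,g_t\rangle\ge-2\Lambda_M\delta\sqrt M\ge-10\delta\sqrt k\,M.\tag{8}$$

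We now sum $\langle d_s,g_t\rangle$ over all $s<t$. If $s$ and $t$ lie in different blocks of length $m$, then $s\in B$ and $t\in B'$ for exactly one pair of halves. There are $k$ possible lengths $M$, each with $T/(2M)$ pairs of halves. By (8), these terms contribute at least $-5\delta k^{3/2}T=-T/8$.

Suppose instead that $s$ and $t$ lie in the same block of length $m$. If $g_t$ is a short pattern, it was determined before this block began, so $\langle d_s,g_t\rangle=0$. If $g_t=h_{t-1}$, then $\langle d_s,g_t\rangle=-\beta\langle d_s,d_s\rangle\ge-\beta$, because martingale differences are orthogonal. There are at most $mT/2$ such pairs, so they contribute at least $-T/16$. In total,
$$\sum_{s<t}\langle d_s,g_t\rangle\ge-\frac{3T}{16}.\tag{9}$$

*The long pattern.* Choose a group $y$ with $\mathbb E[y\mid\mathcal P_T]=h_T$. Since $(h_t)$ is a martingale, $\mathbb E[y\mid\mathcal P_t]=h_t$ for all $t$. So $y$ is offered in all $T$ rounds, and $\langle y,z_t\rangle=\langle h_t,z_t\rangle$. For $s<t$ we have $\langle d_s,z_t\rangle=\langle d_s,g_t\rangle$. By (7) and (9),
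$$\sum_{t=1}^T\langle y,z_t\rangle=-\beta\sum_t\langle d_t,z_t\rangle-\beta\sum_{s<t}\langle d_s,g_t\rangle\le-\frac{5\beta T}{16}\le-\frac{m}{32\sqrt k}<-\delta\sqrt T.$$
This contradicts (6) for the block $\{1,\dots,T\}$. ∎
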